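# WHY DOES REWRITING INCREASE EPIPLEXITY?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rewriting data can increase its epiplexity, the length of the best time-bounded model for compressing it. Park et al. (2026) proved this for deletion, reordering and fictional rewriting. Their proof uses one argument for the source, an imported bound for the first two rewritings, and a further argument for the third. We derive all three separations from one lemma, which follows from $t\le\max\{t,0\}\le 2^t$. Applied to long models, the lemma shows that the source has bounded epiplexity. Applied to short models, it shows that the rewritten documents have more than logarithmic epiplexity. The proof is self-contained and uses the original assumptions.

## 1 INTRODUCTION

Language models can benefit from pretraining on text that another model has rephrased (Maini et al., 2024). Park et al. (2026) explain this through epiplexity (Finzi et al., 2026), which measures the structure a computationally bounded learner can extract from data. Their main theoretical result, Propositions 5.1–5.3, gives a source of bounded epiplexity and three rewritings that raise it above $\lfloor\log m\rfloor$, where $m$ is a size parameter.

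The two sides of this separation are proved by different means. The upper bound counts seeds, while the lower bounds build cryptographic tests from sets of likely documents. Yet each bound says that some set of models, the long ones or the short ones, rarely contains the best model. So we ask: *Can a single estimate rule out both sets?*

It can. We attach to any set of models a nonnegative function, its **surplus**, which adds up the bits these models save against a benchmark. We use it as follows.

- We bound the probability that a set contains an optimal model by its mean surplus, and we bound the mean surplus on uniform data by a Kraft sum (Lemma 4.1). Each bound takes one line.
- We deduce Propositions 5.1–5.3 of Park et al. together, for all but an arbitrarily small fraction of seeds and with any multiple of $\log m$ as the lower bound (Theorem 5.1).

## 2 RELATED WORK

**Epiplexity separations.** Finzi et al. (2026, Appendix A.4) obtain distributions of logarithmic epiplexity from pseudorandom functions. They use Markov's inequality to pass from a small expected loss to a *heavy set* of likely strings, bound the size of that set, and test membership in it. Elias (2026) presents the same argument. Park et al. (2026) build on it to give the only earlier proof of the rewriting separations that we know. We keep their constructions and benchmark models. We also keep three of their ideas: taking a tail of the Kraft sum, passing to a prefix for causal models, and pooling all short models in a one-query test.

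**Compression and pseudorandomness.** Our estimate for uniform data is an expectation form of the no-hypercompression inequality (Barron, 1985; Grünwald, 2007). Summing tests over programs is standard in algorithmic randomness (Li & Vitányi, 2008). The incompressibility of pseudorandom data is also classical (Yao, 1982; Barak et al., 2003), and Mazor et al. (2026) study its autoregressive form. Vadhan & Zheng (2012) use a truncated log-likelihood as the acceptance probability of a distinguisher, and a clipped likelihood test appears in Xun & Price (2026, Lemma D.2). Our contribution is to truncate the two-part codelength one bit above the benchmark, so that one function proves both sides of every separation.

## 3 PRELIMINARIES

We use the framework of Finzi et al. (2026) as adapted by Park et al. (2026). We write $\log$ for $\log_2$, $[t]_+$ for $\max\{t,0\}$, and $\mathsf U_n$ for a uniform $n$-bit string. We set $\log 0=-\infty$.

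**Model classes.** Programs are written in a prefix-free code that does not depend on $m$. Their lengths therefore satisfy Kraft's inequality,

$$\sum_p 2^{-|p|}\le 1. \tag{1}$$

Fix a time budget polynomial in $m$. The *general class* consists of the programs that, given $m$, can sample from and evaluate a distribution $p(\cdot)=p(\cdot\mid m)$ on documents within the budget. In the *causal class*, a model is given by next-symbol conditional probabilities that can be evaluated within the budget. Multiplying these gives the probability of a prefix in polynomial time, which is the property used by Park et al. (2026, Appendix C.3). Throughout, $P$ is one of these two classes.

**Epiplexity.** The two-part description length of a random document $\mathbf y$ under a model $p$ is

$$L(p;\mathbf y)=|p|+\mathbb E[-\log p(\mathbf y)]. \tag{2}$$

A model is *optimal* if it minimizes (2) over $P$. The *epiplexity* $S(\mathbf y)$ is the length of an optimal model. An optimal model exists whenever some value of (2) is finite, since only finitely many programs have length at most that value. Our bounds hold for every optimal model, so ties do not matter.

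## 4 RULING OUT A SET OF MODELS

We first give a way to show that a set of models rarely contains an optimal one. It rests on the following observation:

> *An optimal model saves at least one bit, on average, against a benchmark that has been relaxed by one bit. Kraft's inequality limits such savings on uniform data.*

**Cores.** Draw a seed $\sigma$ and an input $a$ independently from finite sets. Together they determine a document $\mathbf y$ and an $n$-bit string $\mathbf u$, which we call its *core*. Write $\mathbf y_\sigma$ for the random document obtained by fixing $\sigma$. Suppose each $p\in P$ comes with a function $\bar p:\{0,1\}^n\to[0,1]$, not depending on the seed, such that

$$\sum_u\bar p(u)\le1,\qquad p(\mathbf y)\le\bar p(\mathbf u)\quad\text{for all }\sigma,a. \tag{3}$$

In our applications, $\bar p(u)$ is the probability that $p$ gives to a document, or a prefix, built from $u$.

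**Surplus.** Call $D$ a *benchmark* if $\min_{p\in P}L(p;\mathbf y_\sigma)\le D$ for every $\sigma$. The *surplus* of a set $Q\subseteq P$ is

$$g(u)=\sum_{p\in Q}\big[D+1-|p|+\log\bar p(u)\big]_+ . \tag{4}$$

Only the finitely many programs shorter than $D+1$ can contribute to this sum.

**Lemma 4.1.** *Assume (3). For every benchmark $D$ and every $Q\subseteq P$,*

$$\Pr_\sigma[\,Q\text{ contains an optimal model for }\mathbf y_\sigma\,]\le\mathbb E\,g(\mathbf u), \tag{5}$$

$$\mathbb E\,g(\mathsf U_n)\le 2^{D+1-n}\sum_{p\in Q}2^{-|p|}. \tag{6}$$

Appendix B.1 gives the proof. The expectation in (5) is over both $\sigma$ and $a$. To chain the two inequalities, we only need the core to be uniform, or to look uniform to $g$, when the seed is random.

## 5 EPIPLEXITY OF REWRITTEN DATA

We now apply the lemma to the documents of Park et al. (2026). In these documents every value is preceded by a fixed key or template symbol. We leave those symbols implicit and list the values in angle brackets.

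**Setup.** Let $Z=A=\{0,1\}^m$ and $B=\{0,1\}^{4m}$. Let $f_z:A\to B$, for $z\in Z$, be a pseudorandom function. For a fixed seed $z$ and a uniform $a\in A$, the source is

$$\mathbf x=\langle z,a,f_z(a)\rangle .$$

Appendix A states the cryptographic and coding assumptions.

**Deletion and reordering.** The first rewriting omits the seed, and the second moves it to the end:

$$\mathbf y_{\sf del}=\langle a,f_z(a)\rangle,\qquad \mathbf y_{\sf ord}=\langle a,f_z(a),z\rangle .$$

**Fictional rewriting.** Let $\pi_w:A\to A$, for $w\in W$, be a pseudorandom permutation with $|W|\le2^{m/3}$. The factual rewriting repeats the input and output. The fictional rewriting appends a pair chosen using a fixed, undisclosed seed $w$:

$$\mathbf y_{\sf fact}=\langle z,a,f_z(a),a,f_z(a)\rangle,\qquad \mathbf y_{\sf fic}=\langle z,a,f_z(a),\pi_w(a),f_z(\pi_w(a))\rangle .$$

Epiplexity is always computed with the seeds fixed and $a$ uniform.

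**Theorem 5.1.** *Let $P$ be the general or the causal class. For every $\delta>0$ there is a constant $C$ with the following property. For every integer $k\ge1$ and all sufficiently large $m$, at least a $1-\delta$ fraction of pairs $(z,w)$ satisfy*

$$\max\{S(\mathbf x),S(\mathbf y_{\sf fact})\}<C<\lfloor k\log m\rfloor<\min\{S(\mathbf y_{\sf del}),S(\mathbf y_{\sf fic})\}$$

*and, if $P$ is causal, also $S(\mathbf y_{\sf ord})>\lfloor k\log m\rfloor$.*

Appendix B.2 gives the proof. Taking $k=1$ and $\delta=1/2$ yields Propositions 5.1, 5.2 and 5.3 of Park et al. The permutation is needed only for the assertion about $\mathbf y_{\sf fic}$.

Table 1 shows why the theorem holds. In the first two rows the core is exactly uniform and $D-n$ is constant. Long models are then ruled out because their Kraft sum is small. In the last three rows the core is pseudorandom and $D$ is far below $n$. Short models are then ruled out because there are few enough of them to compute their surplus efficiently.

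**Table 1:** The five documents. The map $\tau$ rebuilds a document from its core, or a prefix in the case of reordering. The last two columns describe the benchmark model.

| Document | Core $\mathbf u$ | $n$ | Map $\tau$ | Stored seed | Model length + loss, at most |
|---|---|---|---|---|---|
| $\mathbf x$ | $(z,a)$ | $2m$ | $(z,a)\mapsto\mathbf x$ | none | $c+2m$ |
| $\mathbf y_{\sf fact}$ | $(z,a)$ | $2m$ | $(z,a)\mapsto\mathbf y_{\sf fact}$ | none | $c+2m$ |
| $\mathbf y_{\sf del}$ | $(a,f_z(a))$ | $5m$ | $(a,b)\mapsto\langle a,b\rangle$ | $z$ | $(m+O(\log m))+m$ |
| $\mathbf y_{\sf ord}$ | $(a,f_z(a))$ | $5m$ | $(a,b)\mapsto$ the prefix $\langle a,b\rangle$ | $z$ | $(m+O(\log m))+m$ |
| $\mathbf y_{\sf fic}$ | $(z,a,\pi_w(a))$ | $3m$ | $(z,a,a')\mapsto\langle z,a,f_z(a),a',f_z(a')\rangle$ | $w$ | $(m/3+O(\log m))+2m$ |

## 6 COMPARISON WITH THE EARLIER PROOF

**Steps removed.** Lemma 4.1 replaces three separate arguments in Park et al. (2026, Appendices C.2–C.4).

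- For the source and the factual rewriting, they define the mass a model assigns to each seed, relate it to the loss by Jensen's inequality, and count the seeds of large mass.
- For deletion and reordering, they import the bound of Finzi et al., which rests on the heavy-set argument described in Section 2.
- For fictional rewriting, they construct new heavy sets at a different threshold and estimate their probability under both the real and the ideal permutation.

Each argument first converts an expected log loss into a statement about probability mass. The surplus is measured in bits, like the loss, so optimality bounds its mean directly. Jensen's inequality, the per-seed masses, the heavy sets and the tail bounds on the loss are no longer needed.

**Parameters.** The imported bound contains the term $2^{2D+1-n}$, which exceeds one for the fictional document. The corresponding term in (6) is $2^{D+1-n}$, which is small for all three rewritings. The same proof also covers outputs of only $m+\omega(\log m)$ bits and permutation seeds of up to $m-\omega(\log m)$ bits (Remark B.1).

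## 7 CONCLUSION

The deletion, reordering and fictional separations follow from one estimate on the bits that a set of models can save. Exact uniformity rules out long models before rewriting, and pseudorandomness rules out short models afterwards. Our argument concerns these separations only. The RASP-L construction of Park et al. and their experiments on generalization are independent of it.

## A ASSUMPTIONS

The following hypotheses are those of Park et al. (2026).

**Pseudorandomness.** The maps $(z,a)\mapsto f_z(a)$ and $(w,a)\mapsto\pi_w(a)$ are computed by fixed polynomial-time algorithms. For every nonuniform probabilistic polynomial-time oracle algorithm, the acceptance probability changes negligibly when the oracle $f_z$, with $z$ uniform, is replaced by a uniformly random function $A\to B$. The same holds when $\pi_w$, with $w$ uniform, is replaced by a uniformly random permutation of $A$. Here *negligible* means $O(m^{-j})$ for every $j$.

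**Coding.** A fixed algorithm has constant length. Storing $z$ in it costs $m+O(\log m)$ bits, and storing $w$ costs $\log|W|+O(\log m)$ bits. The time budget is large enough to generate and check the five documents by evaluating $f$ and $\pi$.

## B PROOFS

### B.1 PROOF OF LEMMA 4.1

*Proof.* Suppose $p\in Q$ is optimal for $\mathbf y_\sigma$. Keeping only its term in (4), and using $[t]_+\ge t$ and (3), we get

$$\mathbb E_a\,g(\mathbf u)\ \ge\ \mathbb E_a\big[D+1-|p|+\log p(\mathbf y_\sigma)\big]\ =\ D+1-L(p;\mathbf y_\sigma)\ \ge\ 1 .$$

For all other seeds, $\mathbb E_a\,g(\mathbf u)\ge0$. Averaging over $\sigma$ gives (5).

Using $[t]_+\le2^t$ and (3), we get

$$\mathbb E\,g(\mathsf U_n)\ \le\ 2^{-n}\sum_{p\in Q}2^{D+1-|p|}\sum_u\bar p(u)\ \le\ 2^{D+1-n}\sum_{p\in Q}2^{-|p|},$$

which is (6). □

### B.2 PROOF OF THEOREM 5.1

*Proof.* Let $\sigma=(z,w)$ be uniform. Consider any row of Table 1, including the reordering row only if $P$ is causal.

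Set $\bar p(u)=p(\tau(u))$, read as a prefix probability for reordering. Distinct strings $u$ give distinct documents, or distinct prefixes of equal length. Also, $\tau(\mathbf u)$ is the actual document or a prefix of it. Hence (3) holds. The value $\bar p(u)$ is computable from $p$ and $u$ in polynomial time. For reordering, this is where causality is used.

To obtain a benchmark, take the model that stores the seed listed in the table and generates the document from its definition. It draws $a$ uniformly, and also draws $z$ uniformly unless $z$ is stored. Each value it writes is either uniform or an efficient function of the earlier values and the stored seed, so it belongs to both classes. Its loss is the number of bits it draws. This gives the last column of the table, with $c$ a constant. For large $m$ we may therefore take $D=2m+c$ in the first two rows and $D=5m/2$ in the last three.

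**Claim 1: for a suitable constant $C$, each of $\mathbf x$ and $\mathbf y_{\sf fact}$ has an optimal model of length at least $C$ with probability at most $\delta/4$.**

Let $Q=\{p\in P:|p|\ge C\}$. The core $(z,a)$ is uniform on $2m$ bits, so (5) and (6) bound the probability by

$$2^{c+1}\sum_{|p|\ge C}2^{-|p|},$$

where we have extended the sum to all programs of length at least $C$. This is a tail of the convergent series (1), which does not depend on $m$. Choose $C$ so that the bound is at most $\delta/4$.

**Claim 2: each remaining document has an optimal model of length at most $k\log m$ with negligible probability.**

Let $Q=\{p\in P:|p|\le k\log m\}$. By (1), $Q$ has at most $m^k$ elements, so $0\le g\le M:=m^k(D+1)$.

Consider the following test, which has the list $Q$ as advice. It draws $a$ uniformly and makes one query to its oracle $\mathcal O$. For deletion and reordering it sets $u=(a,\mathcal O(a))$. For fictional rewriting it also draws $z$ uniformly and sets $u=(z,a,\mathcal O(a))$. It then evaluates (4) and accepts with probability $g(u)/M$, up to a rounding error of $2^{-m}$. All models in $Q$ share one polynomial budget, so the test runs in polynomial time.

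When the oracle is $f_z$ or $\pi_w$, respectively, $u$ is distributed as the core $\mathbf u$. When it is a random function or a random permutation, its single answer is uniform and independent of the test's draws, so $u$ is uniform. Let $\varepsilon(m)$ be the test's negligible advantage. Then

$$\mathbb E\,g(\mathbf u)\ \le\ \mathbb E\,g(\mathsf U_n)+M\big(\varepsilon(m)+2^{1-m}\big)\ \le\ 2^{1-m/2}+M\big(\varepsilon(m)+2^{1-m}\big),$$

where the last step uses (6), (1), $D=5m/2$ and $n\ge3m$. Since $M$ is polynomial in $m$, the right side is negligible, and (5) proves the claim.

The events in the two claims have total probability at most $\delta/2+o(1)$. For large $m$ this is less than $\delta$, and $C<\lfloor k\log m\rfloor$. Every pair $(z,w)$ outside these events satisfies the theorem. □

**Remark B.1.** Claim 2 needs only that $D$ is polynomially bounded and $2^{D-n}$ is negligible. If $f$ has $\ell$-bit outputs, then deletion and reordering have $n=m+\ell$ and the benchmark $D=2m+O(\log m)$. Fictional rewriting has $n=3m$ and the benchmark $D=2m+\log|W|+O(\log m)$. Claim 1 is unchanged. The theorem therefore holds whenever $\ell\ge m+\omega(\log m)$ and $\log|W|\le m-\omega(\log m)$.

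**Remark B.2.** The test in Claim 2 uses no advice other than $Q$. Park et al. (2026, Appendix C.4) take the list of short models to be enumerable in polynomial time. Under that convention our test is uniform too, so it requires no more security from $\pi$ than theirs does.
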